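# Exactly equitable loads on wide networks for a prime power number of facilities

Claude

*Autonomous unpublished manuscript*

**Abstract** In the equitable location problem, $p$ facilities are placed on a network with total demand $W$, each customer uses a closest facility, and the largest load is minimized. We show that the lower bound $W/p$ is attained under a condition on the underlying graph alone. Let $p$ be a prime power, and let the graph have a $(6p-3)\times(6p-3)$ grid minor. If facilities may lie on edges and ties may be split, then for all edge lengths and all demands there are $p$ distinct locations that each attract exactly $W/p$. If all edges have the same length, the locations can be taken at nodes. The condition holds for planar networks of treewidth at least $27p$. On grids, the linear relation between $p$ and the width is best possible. The proof rests on a Borsuk–Ulam type theorem for configurations of points on a graph, which also equalizes loads under the gravity rule.

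**Keywords** Equitable loads · Facility location · Voronoi partition · Treewidth · Equivariant obstruction theory

## 1 Introduction

We study the following question. Demand is generated at the nodes of a network, and a planner chooses $p$ distinct locations. Customers go to a closest facility, so the planner controls the assignment only in the case of a tie. When can all the facilities be given the same load?

Berman et al. (2009) formulated the corresponding minimax problem and gave exact algorithms for paths and for two facilities on a tree. Their Lemma 3 shows that, when ties may be split, two nodes of a tree that are equally far from the median divide the demand exactly in half. On a general network with many facilities there is no comparable center, and moving one facility may change the loads of all the others.

We prove that exact equity is nevertheless always possible when $p$ is a prime power, facilities may lie on edges, and the network is sufficiently wide. Nothing is assumed about the lengths or the demands. For equal edge lengths the result holds in the node model of Berman et al. (2009) and determines its optimal value when ties may be split. A special case is the following statement.

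> If $p$ is a prime power, then every connected planar graph with $n$ nodes and treewidth at least $27p$ has $p$ nodes, and an assignment of each node to a nearest one of them, such that every class has $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$ members.

Earlier work on networks is mostly computational. Hakimi et al. (1992) proved that a version of the balancing problem is NP-hard. Ducoffe (2022) studied the addition of one facility, and David and Talmon (2017) studied approximate balance on random graphs. In continuous space, Baron et al. (2007) considered the unit square. Pavone et al. (2009) showed that equitable Voronoi diagrams exist for uniform demand on a convex region and may fail to exist for other demands on a line. We know of no earlier theorem that guarantees equal loads, for an unbounded number of facilities and arbitrary lengths and demands, on networks of bounded degree.

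The question is also related to three classical partition results. Any prescribed loads can be obtained if the facilities may charge different prices (Aurenhammer et al. 1998). A $p$-connected graph can be divided into $p$ connected parts of prescribed sizes (Győri 1978; Lovász 1977), but these parts need not be defined by proximity. Closest to our work in method, Karasev et al. (2014) and Blagojević and Ziegler (2014) obtained convex equipartitions, for prime powers $p$, from a coincidence theorem for $p$ points in the plane. Those points have $2p$ degrees of freedom. We prove such a theorem for points confined to a graph, with one of them at a node. Only $p-1$ degrees of freedom remain, exactly as many as there are equations. For complete bipartite graphs this follows from a known argument. The new step is to show that the property survives when a crossing is replaced by a small planar junction.

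Section 2 defines the problem and states the results. Section 3 proves the coincidence theorem, and Sect. 4 applies it to loads. Section 5 shows that exact equity can fail on narrow networks.

## 2 Problem definition

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Each edge is a segment of positive length. Node $v$ has weight $w_v\ge0$, and we put $W=\sum_v w_v>0$ and $w_{\max}=\max_v w_v$. The shortest-path distance from $v$ to a point $x$ of the network is $d(v,x)$.

A *solution* consists of distinct points $x_1,\dots,x_p$ and fractions $y_{vi}\ge0$ with $\sum_i y_{vi}=1$, such that

$$y_{vi}>0 \quad\text{only if}\quad d(v,x_i)=\min_j d(v,x_j).$$

The load of facility $i$ is $L_i=\sum_v w_vy_{vi}$. The solution is *perfect* if $L_i=W/p$ for all $i$. A node $v$ is *split* if more than one of its fractions is positive.

Problem $P_2$ of Berman et al. (2009) is to minimize $\max_iL_i$ with all facilities at nodes. In their problem $P_1$, splitting is also forbidden.

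We call $G$ *$p$-wide* if it has as a minor either the $(6p-3)\times(6p-3)$ grid or the complete bipartite graph $K_{2p-1,2p-1}$.

### 2.1 Main results

**Theorem 1** *Let $p$ be a prime power and let $G$ be $p$-wide, with arbitrary edge lengths and weights.*

*(a) There is a perfect solution in which at most $p-1$ nodes are split.*

*(b) If all edges have the same length, there is such a solution with all facilities at nodes. In this case the optimal value of $P_2$ is $W/p$.*

*(c) The locations in (a) or (b) also admit a solution without splitting in which $|L_i-W/p|<w_{\max}$ for all $i$. With unit weights, every load is then $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$.*

A graph is $p$-wide in each of the following cases.

1. It is planar and has treewidth at least $27p$. Indeed, a planar graph of treewidth at least $9k/2$ has a $k\times k$ grid minor (Cygan et al. 2015, Theorem 7.23).
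2. It excludes a fixed minor $H$ and has treewidth at least $c_Hp$, where $c_H$ depends only on $H$ (Demaine and Hajiaghayi 2008).
3. It has treewidth at least $cp^{10}$, for an absolute constant $c$ (Chuzhoy and Tan 2021).

With unequal lengths, locations on edges cannot be dispensed with. Take a complete graph with unit weights in which edge $uv$ has length $a_u+a_v$, for distinct positive numbers $a_v$. Among any $p$ nodes, the one with the smallest $a_v$ attracts all $n-p$ nodes that have no facility.

To state the coincidence theorem, call a node or a closed edge a *cell*. Let $X_p(G)$ be the union of all cubes $\sigma_1\times\dots\times\sigma_p$ in which the cells $\sigma_i$ are pairwise disjoint and at least one is a node. This is a compact complex of dimension at most $p-1$. The symmetric group $S_p$ acts freely on it by permuting coordinates.

A map $F:X_p(G)\to\mathbb R^p$ is *equivariant* if permuting the $x_i$ permutes the $F_i$ in the same way. We call $G$ *$p$-balancing* if every continuous equivariant $F$ has a point $x$ with $F_1(x)=\dots=F_p(x)$.

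**Theorem 2** *If $p$ is a prime power, then every $p$-wide graph is $p$-balancing.*

The last theorem limits the number of facilities for which a statement like Theorem 1 can hold.

**Theorem 3** *(a) Suppose that $G$ has maximum degree $\Delta$ and pathwidth $\pi$. There are lengths and weights for which no perfect solution exists for any $p>\Delta(2\pi+2)$.*

*(b) Let $G$ be the $k\times k$ grid with unit weights, and let $7(k+1)\le p<k^2$. There are lengths for which no perfect solution exists.*

Let $p^*(G)$ be the largest $p$ for which a perfect solution exists for all lengths and weights. A graph of treewidth $t$ has pathwidth $O(t\log n)$ (Korach and Solel 1993). Applying Theorem 1 with a power of two, and Theorem 3(a), we obtain for every planar network

$$t/54\le p^*(G)\le O(\Delta\, t\log n).$$

## 3 A coincidence theorem for networks

Let $U=\{u\in\mathbb R^p:\sum_iu_i=0\}$. Let $\Pi$ be the orthogonal projection onto $U$, and let $S(U)$ be the unit sphere of $U$. A map $F$ has no point with equal coordinates exactly when $\Pi F$ never vanishes. Hence a graph $K$ fails to be $p$-balancing if and only if there is an equivariant map $X_p(K)\to S(U)$. All maps between spaces in this section are continuous.

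### 3.1 Minors and complete bipartite graphs

**Lemma 1** *If a minor $K$ of $G$ is $p$-balancing, then so is $G$.*

*Proof* Let $B_u$, for the nodes $u$ of $K$, be the disjoint connected sets of nodes of $G$ that represent the minor. Map each $u$ to a node of $B_u$. Map each edge $uv$ to a path between the two chosen nodes in the subgraph induced by $B_u\cup B_v$. This map sends nodes to nodes, and it sends disjoint cells into disjoint subgraphs. It therefore induces an equivariant map $X_p(K)\to X_p(G)$. Composing with an equivariant map $X_p(G)\to S(U)$ would contradict the assumption on $K$. □

The next lemma adapts the argument behind the colored Tverberg theorem of Vrećica and Živaljević (1994). It uses two known facts.

* The chessboard complex $M_{m,p}$ has vertex set $\{1,\dots,m\}\times\{1,\dots,p\}$. Its simplices are the sets in which no two vertices agree in either coordinate. It is $(p-2)$-connected if $m\ge2p-1$ (Björner et al. 1994).
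* Let $\Gamma=(\mathbb Z/\ell)^k$ with $\ell$ prime. There is no $\Gamma$-equivariant map from an $N$-connected finite $\Gamma$-complex to an $N$-dimensional sphere on which $\Gamma$ acts without a common fixed point (Özaydin 1987; Volovikov 1996).

**Lemma 2** *If $p$ is a prime power and $m=2p-1$, then $K_{m,m}$ is $p$-balancing.*

*Proof* The join $M_{m,p}*M_{m,p}$ is $(2p-2)$-connected, so its $(2p-2)$-skeleton $Y$ is $(2p-3)$-connected. Associate the two factors with the two sides of $K_{m,m}$. A simplex of the join gives each index $i$ at most one node from each side, and it uses no node twice. A point of the join can thus be written as $\sum_i\tau_ix_i$, where $\tau_i\ge0$ and $\sum_i\tau_i=1$, and the points $x_i$ with $\tau_i>0$ lie in pairwise disjoint cells of $K_{m,m}$.

A point of $Y$ involves at most $2p-1$ vertices. If all its $\tau_i$ are positive, then some $x_i$ is a node, and so $x\in X_p(K_{m,m})$.

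Suppose that $F:X_p(K_{m,m})\to S(U)$ is equivariant. Define $T:Y\to U\oplus U$ by

$$T\Big(\sum_i\tau_ix_i\Big)=\Big(\Pi\tau,\ \big(\min_i\tau_i\big)F(x)\Big),$$

where the second component is zero if some $\tau_i=0$. This map is continuous and equivariant. It has no zero, because $\Pi\tau=0$ forces $\tau_i=1/p$ for all $i$. Normalizing $T$ gives an equivariant map from $Y$ to the unit sphere of $U\oplus U$, which has dimension $2p-3$.

Write $p=\ell^k$ and identify the indices with the elements of $\Gamma=(\mathbb Z/\ell)^k$. The group acts transitively on the indices by translation, so it fixes no point of this sphere. This contradicts the second fact. □

### 3.2 An algebraic criterion

Let $p\ge3$, and orient the edges of a graph $K$. We use formal products of cells with integer coefficients, in which edges commute with everything and nodes anticommute. For an edge $e$ let $\partial e$ be its head minus its tail. For a product $\nu$ of nodes, possibly empty, put

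$$\partial(e_1\cdots e_r\,\nu)=\sum_{j=1}^r(\partial e_j)\Big(\prod_{l\ne j}e_l\Big)\nu .$$

Let $A_k(K)$ be the free abelian group spanned by the products of $p$ pairwise disjoint cells of which exactly $k$ are nodes. Then $\partial$ maps $A_1(K)$ to $A_2(K)$.

Let $h$ be an injective real function on the nodes. For a node $v$, set $\chi_v(u)=1$ if $h(u)>h(v)$, and $\chi_v(u)=0$ otherwise. For an edge $e$ put

$$\lambda_v(e)=\chi_v(\text{head of }e)-\chi_v(\text{tail of }e).$$

Define a homomorphism $c_h:A_1(K)\to\mathbb Z$ by

$$c_h(v\,e_2\cdots e_p)=\prod_{i=2}^p\lambda_v(e_i). \tag{1}$$

**Lemma 3** *Let $p\ge3$, and fix any injective $h$. The graph $K$ fails to be $p$-balancing if and only if $c_h=\alpha\circ\partial$ for some homomorphism $\alpha:A_2(K)\to\mathbb Z$.*

*Proof* We use the following standard result of equivariant obstruction theory (tom Dieck 1987, Sect. II.3). A permutation $g$ acts on the $(p-2)$-sphere $S(U)$ with degree $\operatorname{sgn}g$. Call an integer cochain $c$ equivariant if $c(g_*C)=\operatorname{sgn}(g)\,c(C)$ for all oriented cells $C$. Let $X$ be a free $S_p$-complex of dimension at most $p-1$, and let $\varphi$ be any equivariant map from its $(p-2)$-skeleton to $S(U)$. Assign to each $(p-1)$-cell the degree of $\varphi$ on its boundary. An equivariant map $X\to S(U)$ exists if and only if this cochain is the coboundary of an equivariant cochain.

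We first identify the equivariant cochains of $X=X_p(K)$. Give the cube $C=\sigma_1\times\dots\times\sigma_p$ the product orientation, and set

$$\theta(C)=(-1)^{\sum_i(i-1)\dim\sigma_i}\,\sigma_1\cdots\sigma_p .$$

Exchange two adjacent factors, of dimensions $a$ and $b$. The orientation changes by $(-1)^{ab}$, the displayed sign by $(-1)^{a+b}$, and the formal product by $(-1)^{(a+1)(b+1)}$. The product of these three signs is $-1$. Hence $\theta(g_*C)=\operatorname{sgn}(g)\,\theta(C)$.

In the boundary of $C$, the term in which an edge $\sigma_i$ is replaced by $\partial\sigma_i$ has sign $(-1)^{D}$, where $D$ is the number of edges before position $i$. The replacement changes the sign in $\theta$ by $(-1)^{i-1}$. Moving $\partial\sigma_i$ past the $i-1-D$ earlier nodes cancels these two signs. Thus $\theta$ commutes with $\partial$.

Each orbit of cubes corresponds to one product, up to sign. So $\theta$ identifies the equivariant $(p-k)$-cochains with the homomorphisms $A_k(K)\to\mathbb Z$, and it identifies the coboundary with composition with $\partial$.

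Now extend $h$ linearly along the edges, and let $\varphi(x)$ be the normalization of $\Pi(h(x_1),\dots,h(x_p))$. It is defined on the $(p-2)$-skeleton, since there two of the $x_i$ are distinct nodes. Use the coordinates $u_i-u_1$, for $i\ge2$, on $U$. On the cube $v\times e_2\times\dots\times e_p$, the unnormalized map is the product of the maps $x_i\mapsto h(x_i)-h(v)$, each of which is affine in one variable. Its degree on the boundary is therefore $\prod_i\lambda_v(e_i)$. Up to a sign that depends only on $p$, the cochain of degrees is $c_h$. □

The cubical model used here is due to Abrams (2000). Related chain calculations, without the sign character, are common in the study of graph braid groups (An et al. 2019).

To illustrate the criterion, let $p$ be an odd prime. Take $K=K_{p-1,2p-1}$ with sides $A$ and $B$, and orient all edges towards $B$. Let $z$ be the sum of all products $bM$, where $b\in B$ and $M$ matches $A$ into $B\setminus\{b\}$. In $\partial z$ the terms with two nodes of $B$ cancel in pairs, and every other term occurs $p$ times. If $h$ is larger on $B$ than on $A$, then $c_h(z)=(p-1)!\binom{2p-1}{p}$, which is not divisible by $p$. Hence $K$ is $p$-balancing. This gives a second proof of Lemma 2 for odd primes.

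### 3.3 Removing a crossing

Let $e=t_0t_2$ and $f=t_1t_3$ be disjoint edges of $K$. Form a graph $H$ by deleting $e$ and $f$, adding a new node $o$ joined to $t_0,\dots,t_3$, and adding those edges of the cycle $t_0t_1t_2t_3$ that are not yet present. One may think of an overpass being replaced by a junction with a ring road around it.

**Lemma 4** *Let $p\ge3$. If $K$ is $p$-balancing, then so is $H$.*

*Proof* Orient $e$ from $t_0$ to $t_2$ and $f$ from $t_1$ to $t_3$. Let $s_i$ be the edge from $o$ to $t_i$, and let $r_i$ be the edge from $t_i$ to $t_{i+1}$, with indices modulo 4. Edges common to $K$ and $H$ have the same orientation in both. The paths

$$P=s_2-s_0,\qquad P'=s_3-s_1$$

satisfy $\partial P=\partial e$ and $\partial P'=\partial f$. They meet at $o$, so their product cannot be used in place of $ef$. We use instead

$$Q=s_3(r_0+r_1)+s_1(r_2+r_3)-s_2(r_3+r_0)-s_0(r_1+r_2)-r_0r_2+r_1r_3 .$$

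Every term of $Q$ is a product of two disjoint edges. We claim that

$$\partial Q=(t_2-t_0)P'+(t_3-t_1)P. \tag{2}$$

In the first four summands of $Q$, applying $\partial$ to the factors $r_i$ gives exactly the right side of (2). Applying it to the factors $s_i$ gives, after the terms containing $o$ cancel,

$$(t_3-t_2)r_0+(t_3-t_0)r_1+(t_1-t_0)r_2+(t_1-t_2)r_3 .$$

This expression equals $\partial(r_0r_2-r_1r_3)$, so the last two summands of $Q$ cancel it. This proves (2).

Define $\Phi:A_k(K)\to A_k(H)$, for $k=1,2$, by

$$\Phi(\nu)=\nu,\qquad\Phi(e\nu)=P\nu,\qquad\Phi(f\nu)=P'\nu,\qquad\Phi(ef\nu)=Q\nu,$$

where $\nu$ denotes a product of cells containing neither $e$ nor $f$. The cells in each resulting product are disjoint, because $\nu$ avoids $o$ and the ends of the edges being replaced. The identities $\partial P=\partial e$, $\partial P'=\partial f$ and (2) give

$$\partial\circ\Phi=\Phi\circ\partial\quad\text{on }A_1(K). \tag{3}$$

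Choose an injective $h$ on the nodes of $H$ that takes its five smallest values at $o,t_0,\dots,t_3$. Use its restriction on $K$, and denote the two homomorphisms (1) by $c^H$ and $c^K$. We claim that

$$c^H\circ\Phi=c^K. \tag{4}$$

Consider a product in $A_1(K)$ whose node is $v$. We have $\lambda_v(s_2)-\lambda_v(s_0)=\lambda_v(e)$ and $\lambda_v(s_3)-\lambda_v(s_1)=\lambda_v(f)$. This proves (4) for products containing at most one of $e$ and $f$. If the product contains both, then $v$ is none of $o,t_0,\dots,t_3$. In that case $\chi_v$ vanishes at these five nodes, and both sides of (4) are zero.

Suppose that $H$ is not $p$-balancing. By Lemma 3, $c^H=\alpha\circ\partial$ for some $\alpha$. Then (3) and (4) give $c^K=(\alpha\circ\Phi)\circ\partial$. By Lemma 3 again, $K$ is not $p$-balancing. □

### 3.4 Proof of Theorem 2

Let $m=2p-1$. By Lemmas 1 and 2, it suffices to show that the $3m\times3m$ grid is $p$-balancing.

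For $p=2$, the space $X_2(K_3)$ is a hexagon. Exchanging the two points reverses the sign of $F_1-F_2$, so this difference has a zero. The grid has $K_3$ as a minor, and Lemma 1 applies.

Let $p\ge3$. For $1\le i,j\le m$ take a block of four nodes $t_0^{ij},t_1^{ij},t_2^{ij},t_3^{ij}$, regarded as its west, north, east and south ends. Within each block insert the edges $t_0t_2$, $t_1t_3$ and $t_0t_1$. Join $t_2^{ij}$ to $t_0^{i,j+1}$ for $j<m$, and join $t_3^{ij}$ to $t_1^{i+1,j}$ for $i<m$.

The resulting graph consists of $m$ horizontal paths and $m$ vertical paths, all disjoint, together with one edge between each horizontal and each vertical path. Contracting the paths gives $K_{m,m}$. So the graph is $p$-balancing.

Apply Lemma 4 to the edges $t_0t_2$ and $t_1t_3$ of each block in turn. We obtain a $p$-balancing graph in which each block is a wheel with four spokes. This graph is a minor of the $3m\times3m$ grid. To see this, divide the grid into $3\times3$ squares. In each square take the center as $o$ and the midpoints of the sides as the $t_i$. Delete the edges joining corners of different squares, and contract each corner into an adjacent midpoint. Lemma 1 completes the proof. □

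## 4 Equitable loads on wide networks

### 4.1 Arbitrary edge lengths

We prove Theorem 1(a). For $\beta>0$ and $x\in X_p(G)$ define

$$y^\beta_{vi}(x)=\frac{e^{-\beta d(v,x_i)}}{\sum_je^{-\beta d(v,x_j)}},\qquad F_i(x)=\sum_vw_v\,y^\beta_{vi}(x). \tag{5}$$

The map $F$ is continuous and equivariant, and its coordinates sum to $W$. By Theorem 2 there is a point $x^\beta$ at which they all equal $W/p$.

By compactness, there is a sequence $\beta\to\infty$ along which $x^\beta\to x\in X_p(G)$ and $y^\beta(x^\beta)\to y$. Suppose that $d(v,x_i)>d(v,x_j)$. Then

$$y^\beta_{vi}(x^\beta)\le\exp\big(-\beta\,[d(v,x_i^\beta)-d(v,x_j^\beta)]\big)\to0 .$$

Hence $y$ uses only closest facilities. Since $x\in X_p(G)$, the locations are distinct and *at least one of them is a node*. Thus $(x,y)$ is a perfect solution.

Keep $x$ fixed, and assign each node of weight zero to any closest facility. For the other nodes, the amounts $w_vy_{vi}$ solve a transportation problem with supplies $w_v$ and demands $W/p$, on the arcs leading to closest facilities. Replace them by a basic solution, whose support is a forest. If $s$ nodes are split, the subforest on these nodes and the facilities has at least $2s$ edges and at most $s+p-1$ edges. Therefore $s\le p-1$. □

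### 4.2 Problems $P_2$ and $P_1$

We next prove Theorem 1(b). Let all lengths be 1. Suppose first that all weights are positive and that no nonempty proper subset of $V$ has a total weight that is an integer multiple of $W/p$.

Take the solution of Sect. 4.1, and join node $v$ to facility $i$ whenever $y_{vi}>0$. Every component of this bipartite graph contains a demand node. If the component has $k$ facilities, its demand nodes have total weight $kW/p$. By the assumption on the weights, there is only one component.

A point of the network is at an integer distance from a given node if and only if it is itself a node. Suppose that $x_i$ is a node and that facilities $i$ and $j$ both serve $v$. Then $d(v,x_j)=d(v,x_i)$ is an integer, so $x_j$ is a node. One facility is at a node and the bipartite graph is connected, so all facilities are at nodes.

Our assumption excludes only weight vectors that lie in finitely many hyperplanes. Any weight vector is therefore a limit of vectors that satisfy it. There are finitely many $p$-tuples of nodes, so we may pass to a subsequence on which the locations are constant and the fractions converge. The limit is a perfect solution at nodes. The transportation argument again leaves at most $p-1$ split nodes. □

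Finally, we prove Theorem 1(c). Root each tree of the support forest at a facility. Nodes that are not split keep their assignments. A split node has one parent facility and at least one child facility.

Process the facilities from the roots downward. The *error* of a facility is the change in its load so far. When facility $i$ is reached, only the rounding of its parent node, if it has one, has affected it. Its error is then less than $w_{\max}$ in absolute value. Consider its split children $v$ one at a time.

* If the current error is at most zero, assign $v$ to $i$. The error increases by $w_v(1-y_{vi})<w_{\max}$.
* If the current error is positive, assign $v$ to one of the child facilities of $v$. The error of $i$ decreases by $w_vy_{vi}<w_{\max}$.

In both cases the error stays in $(-w_{\max},w_{\max})$. Every node is assigned to a facility that already served it, and hence to a closest one. □

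In particular, under the hypotheses of Theorem 1, with equal lengths and unit weights, the optimal value of $P_1$ is $\lceil n/p\rceil$.

### 4.3 Other selection rules and other measures of load

Berman et al. (2009) suggested the gravity rule as a subject for further study. Theorem 2 covers it, and also covers loads that depend on travel distance.

**Corollary 1** *Let $p$ be a prime power and let $G$ be $p$-wide, with arbitrary lengths and weights.*

*(a) Suppose that each node $v$ divides its demand in proportion to $\psi(d(v,x_i))$, where $\psi$ is positive and continuous on $[0,\infty)$. There are $p$ distinct points of the network with equal loads.*

*(b) For any continuous functions $g_v$ on $[0,\infty)$, there is a solution with closest assignment in which the workloads $\sum_vy_{vi}\,g_v(d(v,x_i))$ are equal for all $i$.*

*Proof* In (a) the load vector is continuous and equivariant, so Theorem 2 applies directly. For (b), replace $w_v$ in (5) by $g_v(d(v,x_i))$ and take the limit as in Sect. 4.1. □

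For example, $g_v(d)=w_vd$ equalizes the total distance traveled to each facility.

### 4.4 Other numbers of facilities

Theorem 2 does not extend beyond prime powers. If $p\ge2$ is not a prime power, there is an equivariant map to $S(U)$ from the space of $p$ distinct points in the plane (Blagojević and Ziegler 2014). So no planar graph is $p$-balancing for such $p$. This does not rule out perfect solutions, and we do not know whether Theorem 1 holds for all $p$. We do obtain the following bounds.

**Corollary 2** *Let $p\ge2$ be any integer and let $G$ be $2p$-wide. For all lengths and weights:*

*(a) there is a solution with at most $p$ facilities and all loads at most $(1+O(p^{-0.475}))\,W/p$;*

*(b) there is a solution with exactly $p$ facilities and all loads at least $(1-O(p^{-0.475}))\,W/p$.*

*Proof* Let $q$ be the largest prime not exceeding $p$, and let $q'$ be the smallest prime not less than $p$. Then $q'\le2p$, and $q'-q=O(p^{0.525})$ (Baker et al. 2001). For (a), apply Theorem 1 with $q$ facilities. For (b), apply it with $q'$ facilities and close $q'-p$ of them. The remaining facilities keep their customers. □

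## 5 Narrow networks

Both parts of Theorem 3 use the same construction. Order the nodes as $v_1,\dots,v_n$ so that each node after the first has an earlier neighbor. Let $c$ be an upper bound on the number of edges leaving any initial segment of this order. Choose heights $h(v_1)<\dots<h(v_n)$, give each edge $uv$ the length $|h(u)-h(v)|$, and extend $h$ linearly along the edges.

At most $c$ points have any given height $z$. This is clear if $z=h(v_1)$. If $h(v_a)<z\le h(v_{a+1})$, then every point of height $z$ lies on an edge leaving $\{v_1,\dots,v_a\}$, and each such edge contains only one point of that height. Moreover, every point $x$ is joined to $v_1$ by a descending path, so $d(v_1,x)=h(x)-h(v_1)$.

*Proof of Theorem 3(a)* By Dereniowski (2012), $G$ has a path decomposition with bags of size at most $2\pi+2$ in which the union of each initial sequence of bags induces a connected subgraph. Order the nodes by the first bag that contains them. Break ties so that each node after the first has an earlier neighbor.

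If an edge leaves $\{v_1,\dots,v_a\}$, then its earlier end belongs to the first bag containing $v_a$. We may therefore take $c=\Delta(2\pi+2)$. Put all the demand at $v_1$. In a perfect solution all facilities are equally far from $v_1$, so they have the same height. Hence $p\le c$. □

*Proof of Theorem 3(b)* Here $n=k^2$ and $k\ge8$. Order the nodes row by row, reversing direction in alternate rows. Consecutive nodes are adjacent, and we may take $c=k+1$.

Since $0<p/n<1$, we can choose $a\in\{\lfloor n/2\rfloor,\lfloor n/2\rfloor+1\}$ so that $ap/n$ is not an integer. Put $h(v_i)=i$ for $i\le a$ and $h(v_i)=i+4n$ for $i>a$. Let $G_1$ and $G_2$ be the subnetworks induced by the first $a$ nodes and by the remaining nodes. Within either subnetwork, the distance from a node to any point is less than $2n$. Nodes in different subnetworks are more than $4n$ apart.

Suppose that a perfect solution exists. If both subnetworks contain a facility, then no facility serves nodes of both. Thus $a$ is an integer multiple of $n/p$, contrary to its choice.

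Otherwise one subnetwork contains no facility. The two cases are symmetric, so let it be $G_2$. The interior of each of the at most $c$ connecting edges contains at most two facilities, since the middle one of three would have load zero. For a node $v$ of $G_2$ and a point $x$ of $G_1$ we have $d(v,x)=h(v)-h(x)$. So only the highest facilities of $G_1$ can serve nodes of $G_2$, and there are at most $c$ of them.

The demand of $G_2$ is therefore at most $3cn/p\le3n/7$. But it is at least $n/2-1$, which exceeds $3n/7$ because $n\ge64$. □

## 6 Conclusions

For a prime power number $p$ of facilities, a grid minor of side $6p-3$ guarantees exactly equal loads for all lengths and demands, provided that facilities may lie on edges and ties may be split. With equal edge lengths the facilities can be placed at nodes, and $W/p$ is the optimal value of $P_2$. For planar networks of bounded degree, treewidth determines the largest number of facilities for which exact equity is guaranteed, up to a factor $O(\log n)$.

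Three questions remain. The first is whether Theorem 1 holds when $p$ is not a prime power. The second is whether treewidth linear in $p$ suffices for all graphs. The third is computational: our proof establishes existence, and we do not know how to find a perfect solution in polynomial time when $p$ is part of the input.
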